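# Sharp Observability in a Ball at and near the Critical Time for Hyperbolic Equations with Interior Degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the Dirichlet problem for $\partial_{tt}\varphi-\operatorname{div}(|x|^\alpha\nabla\varphi)=0$, $0<\alpha<2$, in the ball $B_R\subset\mathbb R^N$, $N\ge2$, centered at the degenerate point and observed on its whole boundary. The critical time is $T_*=\frac4{2-\alpha}R^{1-\alpha/2}$. We first determine the observability constant, up to bounded factors, for $T_*\le T\le\frac32T_*$. We deduce that observability holds at $T=T_*$ if and only if $N$ is odd and $\alpha$ is a reduced fraction with even numerator. In all other cases the constant blows up as $T\downarrow T_*$, and exactly one logarithm of regularity is lost at $T_*$. The blow-up is asymptotic to $\frac{R^{3\alpha/2}}{2\pi^4}\log^2(T-T_*)$ if $N$ is even or $\alpha$ is not a Liouville number. For odd $N$ and suitable $\alpha$, it is arbitrarily slow along a sequence of times. Up to constant factors, the upper bounds hold in every $C^2$ domain that is strictly star-shaped about the origin.

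## 1. Introduction

The boundary controllability of uniformly hyperbolic equations has a well-developed theory; see [2, 7, 9]. The multiplier method and the geometric control condition give observability for all times beyond a threshold. They do not, in general, decide what happens at the threshold, or how fast the observability constant grows near it.

For degenerate hyperbolic equations, the sharp time in dimension one was obtained by Gueye [6]. In higher dimensions, Yang and Wu [14] treated an interior degenerate point with controls acting around it. Yang and Guo [13] obtained controllability from the boundary alone, by approximation with uniformly hyperbolic equations. Our purpose is to find how far their theorem can be improved.

We consider
$$
\begin{cases}\partial_{tt}\varphi+\mathcal A\varphi=0,&\text{in }\Omega\times(0,T),\\ \varphi=0,&\text{on }\partial\Omega\times(0,T),\\ \varphi(0)=\varphi^0,\ \partial_t\varphi(0)=\varphi^1,&\text{in }\Omega,\end{cases}\tag{1.1}
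$$
where $\mathcal A=-\operatorname{div}(w\nabla)$, $w=|x|^\alpha$, $\alpha\in(0,2)$, and $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded $C^2$ domain containing $0$. Let $\mathbf n$ be the outward normal and $\Gamma_0=\{x\in\partial\Omega:x\cdot\mathbf n>0\}$. We call $\Omega$ *strictly star-shaped* if $\Gamma_0=\partial\Omega$. Denote
$$
\kappa=\frac2{2-\alpha},\qquad R=\max_{\overline\Omega}|x|,\qquad T_*=\frac4{2-\alpha}R^{1-\alpha/2}.
$$
Let $K(T)\in(0,\infty]$ be the least constant such that all finite energy solutions satisfy
$$
\frac12\int_\Omega\big(|\varphi^1|^2+w|\nabla\varphi^0|^2\big)dx\le K(T)\int_0^T\!\!\int_{\Gamma_0}|\partial_{\mathbf n}\varphi|^2dSdt.\tag{1.2}
$$
By the Hilbert Uniqueness Method [9], $K(T)<\infty$ if and only if all data in $L^2(\Omega)\times H^{-1}(\Omega;w)$ can be driven to rest by Dirichlet controls in $L^2(\Gamma_0\times(0,T))$. The cost of control is then comparable to $K(T)^{1/2}$.

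It is shown in [13] that $K(T)<\infty$ for $T>\frac43\max\{1,2-\alpha\}T_*$. Komornik's form of the multiplier [7], which was applied to this operator in [12], gives $K(T)=O((T-T_*)^{-1})$ as $T\downarrow T_*$. In a ball, $K(T)=\infty$ for $T<T_*$. We recover these two facts (Remarks 2.1 and 4.1) and claim no novelty for them. Our subject is the behavior at and near $T_*$.

The closest earlier works known to us are the following. Graham and Russell [5] studied the classical wave equation in a ball. Avdonin and Ivanov [1] studied the critical time for a circular membrane with rotationally symmetric data. Laurent and Léautaud [8] bounded the blow-up of the constant at the geometric control time for uniformly hyperbolic equations. Wei [11] recently found the threshold in a ball for an inverse-square boundary potential, and left the critical time open for that model.

For one spherical harmonic, our question at $T=T_*$ is the classical borderline case of Kadec's $1/4$ theorem [15]. The difficulty is to obtain sharp estimates that are uniform in both the harmonic and $T-T_*$. We compare the solution with the evolution in the whole space, and then use a Mellin transform to reach a one-dimensional quadratic form with two exponential barriers. Related uses of the Hankel transform appear in the work of Cheeger and Taylor [3] on cones, and of Côte, Kenig and Schlag [4] on the failure of exterior energy estimates in even dimensions.

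For integers $\ell\ge0$ and $0\le\tau\le1$, set
$$
\nu_\ell=\Big[\Big(\frac{\kappa N}2-1\Big)^2+\kappa^2\ell(\ell+N-2)\Big]^{1/2},\qquad L_\ell=\log\Big(2+\frac1{(1+\nu_\ell)^2\tau}\Big),
$$
$$
\Theta_\ell(\tau)=\operatorname{dist}(\nu_\ell,\mathbb Z)^2+\frac{\pi^2}{L_\ell^2},\qquad\Theta(\tau)=\inf_{\ell\ge0}\Theta_\ell(\tau),
$$
with $1/0=\infty$ and $1/\infty=0$. Unless otherwise stated, constants $C$ depend only on $N,\alpha,\Omega$.

Our first main result identifies the observability constant.

**Theorem 1.1.** *Let $T=(1+\tau/2)T_*$ with $0\le\tau\le1$.*

*(i) If $\Omega$ is strictly star-shaped, then $K(T)\le C/\Theta(\tau)$. In particular, $K(T)\le C\log^2(2+1/\tau)$.*

*(ii) If $\Omega=B_R$, then also $K(T)\ge C^{-1}/\Theta(\tau)$. If in addition $\Theta(0)=0$, then*
$$
\lim_{\tau\downarrow0}K(T)\Theta(\tau)=\frac{R^{3\alpha/2}}{2\pi^2}.
$$

The behavior of $\Theta$ is governed by the condition
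$$
N\text{ is odd, and }\alpha\text{ is rational with even numerator in lowest terms.}\tag{A}
$$

**Theorem 1.2.** *Let $\Omega=B_R$.*

*(i) $K(T_*)<\infty$ if and only if (A) holds.*

*(ii) If (A) fails, then*
$$
\limsup_{T\downarrow T_*}\frac{K(T)}{\log^2(T-T_*)}=\frac{R^{3\alpha/2}}{2\pi^4}.
$$
*This upper limit is a limit if $N$ is even or $\alpha$ is not a Liouville number.*

*(iii) Let $N$ be odd, and let $g(\tau)\to\infty$ as $\tau\downarrow0$. For a dense $G_\delta$ set of $\alpha\in(0,2)$, we have $K(T_*)=\infty$ and $\liminf_{\tau\downarrow0}K((1+\tau/2)T_*)/g(\tau)=0$.*

For example, the three-dimensional ball is controllable in time $T_*$ for $\alpha=\frac23$ and $\alpha=\frac43$, but not for $\alpha=\frac12$ or $\alpha=1$.

Next, we determine what remains of (1.2) at the critical time. Let $\mathcal L=\log(2+\mathcal A)$.

**Theorem 1.3.** *If $\Omega$ is strictly star-shaped, then*
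$$
\|\mathcal L^{-r}\mathcal A^{1/2}\varphi^0\|_{L^2(\Omega)}^2+\|\mathcal L^{-r}\varphi^1\|_{L^2(\Omega)}^2\le C\int_0^{T_*}\!\!\int_{\partial\Omega}|\partial_{\mathbf n}\varphi|^2dSdt\tag{1.3}
$$
*holds with $r=1$. If $\Omega=B_R$ and (A) fails, then (1.3) is false for every $r\in[0,1)$.*

Finally, let $w_\varepsilon$ be the approximating weight of [13], which equals $w$ outside $B_\varepsilon$. Define $K_\varepsilon(T)$ by (1.1)–(1.2) with $w_\varepsilon$ in place of $w$.

**Theorem 1.4.** *Let $\Omega=B_R$. Suppose that (A) fails, and that $N$ is even or $\alpha$ is not a Liouville number. Then*
$$
\liminf_{\varepsilon\downarrow0}\frac{K_\varepsilon(T_*)}{\log^2\varepsilon}\ge\Big(1-\frac\alpha2\Big)^2\frac{R^{3\alpha/2}}{2\pi^4}.
$$

Section 2 collects the functional setting and the basic identities. Section 3 proves the observability estimates. Section 4 constructs the solutions that show their sharpness and completes the proofs of the theorems.

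## 2. Preliminaries on equation (1.1)

In this section, we normalize the problem and introduce the transforms and the multiplier identity used below.

### 2.1. Solution spaces

The space $H_0^1(\Omega;w)$ is the completion of $C_0^\infty(\Omega)$ in the norm $(\int w|\nabla u|^2)^{1/2}$, and $H^{-1}(\Omega;w)$ is its dual. Cutting off a test function near $B_\eta$ costs energy $O(\eta^{N+\alpha-2})$, so $C_0^\infty(\Omega\setminus\{0\})$ is dense in $H_0^1(\Omega;w)$.

By [13, Section 2], $\mathcal A$ is positive and self-adjoint with compact resolvent, and the normal derivative of a solution depends continuously in $L^2(\partial\Omega\times(0,T))$ on its data in the energy space. It therefore suffices to consider real solutions that are finite sums of eigenmodes. These are of class $H^2$ away from the origin.

**Notation 2.1.** We put $u(x,t)=\varphi(Rx,\frac12(T_*t+T))$ and still write $\Omega\subset B_1$ for the rescaled domain. Then
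$$
u_{tt}+Au=0,\qquad A=-\operatorname{div}(W\nabla),\qquad W=\kappa^2|x|^\alpha,
$$
for $t\in I=(-t_0,t_0)$, where $t_0=1+\tau/2$. With $\Sigma=\partial\Omega\times I$, set
$$
E=\frac12\int_\Omega(u_t^2+W|\nabla u|^2)dx,\qquad\mathcal O=\kappa\iint_\Sigma W(x\cdot\mathbf n)|\partial_{\mathbf n}u|^2dSdt.
$$
In a strictly star-shaped domain, $K(T)$ is comparable to $\sup E/\mathcal O$. In the ball, the change of variables gives
$$
K(T)=R^{3\alpha/2}\sup E/\mathcal O.\tag{2.1}
$$
Both $E$ and $\mathcal O$ are additive when $u$ is split into its even and odd parts in $t$. Hence we assume that $u(-t)=(-1)^pu(t)$ with $p\in\{0,1\}$.

### 2.2. Spectral representation

Let $\rho=|x|^{1/\kappa}$, $\omega=x/|x|$ and $d=\kappa N>2$. Then
$$
dx=\kappa\rho^{d-1}d\rho\,d\omega,\qquad W|\nabla u|^2=u_\rho^2+\kappa^2\rho^{-2}|\nabla_\omega u|^2.
$$
Let $\{Y_j\}$ be a real orthonormal basis of spherical harmonics. In any expression involving $j$, we let $\ell$ be the degree of $Y_j$ and write
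$$
\nu=\nu_\ell,\qquad\mu=\nu+\tfrac12,\qquad\Lambda=(1+\nu)^2,\qquad L=L_\ell.
$$
Extend $u$ by zero and expand it as
$$
u=\kappa^{-1/2}\rho^{(1-d)/2}\sum_jv_j(\rho)Y_j(\omega).
$$
Then $\|u\|^2=\sum\|v_j\|^2$; norms without a subscript are $L^2$ norms. The differential expression $A$ acts on $v_j$ as $-\partial_\rho^2+(\nu^2-\frac14)\rho^{-2}$.

Put $\mathcal J_\nu(z)=z^{1/2}J_\nu(z)$. The Hankel transform $\mathcal H_\nu f(\lambda)=\int_0^\infty\mathcal J_\nu(\lambda\rho)f(\rho)d\rho$ is unitary on $L^2(0,\infty)$. We use the classical formulas [10]
$$
z\mathcal J_\nu'=\mu\mathcal J_\nu-z\mathcal J_{\nu+1},\qquad|z^{-\nu}J_\nu(z)|\le\frac{e^{|\operatorname{Im}z|}}{2^\nu\Gamma(\nu+1)}.\tag{2.2}
$$
With $\beta(\lambda)=\lambda-\pi\mu/2$ and an absolute constant $C$, we also have
$$
\Big|\mathcal J_\nu(\lambda)-\sqrt{\tfrac2\pi}\cos\beta\Big|+\Big|\mathcal J_\nu'(\lambda)+\sqrt{\tfrac2\pi}\sin\beta\Big|\le\frac{C\Lambda}\lambda\qquad(\lambda\ge\Lambda).\tag{2.3}
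$$
Indeed, the left side tends to zero at infinity, and $\mathcal J_\nu''+\mathcal J_\nu=(\nu^2-\frac14)\lambda^{-2}\mathcal J_\nu$. The coefficient on the right has $L^1(\lambda,\infty)$ norm at most $\Lambda/\lambda\le1$. Variation of constants and Gronwall's inequality give (2.3).

The functions
$$
e_{j,\lambda}=\kappa^{-1/2}\rho^{(1-d)/2}\mathcal J_\nu(\lambda\rho)Y_j
$$
satisfy $Ae_{j,\lambda}=\lambda^2e_{j,\lambda}$ away from $0$. Since $\nu\ge d/2-1$, they are bounded near $0$ and have gradient $O(1/|x|)$. In particular, they have locally finite energy.

Let $\mathcal D$ be the class of functions on $\mathbb R^N$ for which only finitely many $\mathcal H_\nu v_j$ are nonzero, all of them in $C_0^\infty(0,\infty)$. These functions obey the same bounds at $0$ and decay rapidly at infinity. Integration by parts gives
$$
\int W|\nabla u|^2dx=\sum_j\|\lambda\mathcal H_\nu v_j\|^2\tag{2.4}
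$$
on $\mathcal D$ and on $C_0^\infty(\Omega\setminus\{0\})$. By density, (2.4) holds on $H_0^1(\Omega;w)$.

Let $\mathbb H^2$ be the Hardy space of $\{\operatorname{Re}s>0\}$, with $\|P\|_{\mathbb H^2}^2=\int_{\mathbb R}|P(i\lambda)|^2d\lambda$. We write $\widehat a(\xi)=(2\pi)^{-1/2}\int a(y)e^{-i\xi y}dy$.

**Lemma 2.1.** *For $P\in\mathbb H^2$, let $a(y)=e^{y/2}P(e^y)$ and $a_\pm(y)=a(y\pm i\pi/2)$. Then*
$$
\widehat{a_\pm}=e^{\mp\pi\xi/2}\widehat a,\qquad\|P\|_{\mathbb H^2}^2=2\|a\|^2+4\int_{\mathbb R}\sinh^2(\pi\xi/2)|\widehat a|^2d\xi.
$$

**Proof.** For linear combinations of $(s+c)^{-1}$, $c>0$, the first formula follows by shifting the contour. The second then follows from $\|P\|^2_{\mathbb H^2}=\|a_+\|^2+\|a_-\|^2$. These combinations are dense in $\mathbb H^2$. $\square$

### 2.3. The multiplier identity

Let $H$ be a smooth vector field vanishing near $0$. Any real solution of $u_{tt}+Au=0$ that is $H^2$ away from $0$ satisfies, whatever its boundary values,
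$$
\begin{aligned}
&\iint_\Sigma\big[2W\partial_{\mathbf n}u\,H(u)+(H\cdot\mathbf n)(u_t^2-W|\nabla u|^2)\big]=2(u_t,H(u))\Big|_{-t_0}^{t_0}\\
&\qquad+\iint_{\Omega\times I}\big[(u_t^2-W|\nabla u|^2)\operatorname{div}H+2W\nabla u\cdot DH\nabla u-H(W)|\nabla u|^2\big].
\end{aligned}\tag{2.5}
$$
This follows by multiplying the equation by $2H(u)=2H\cdot\nabla u$.

We return to the Dirichlet solution $u$. For each $j$, set
$$
(f_0,f_1)=(v_j,\partial_tv_j)|_{t=-t_0},\qquad Q_j=\|f_1-\rho f_0'\|^2+\Lambda\|f_0\|^2.
$$
The functions $f_0,f_1$ are supported in $[0,1]$.

**Lemma 2.2.** *For every $\Omega$, we have $\tau E+\sum_jQ_j\le C\mathcal O$.*

**Proof.** In (2.5), take $H=\kappa\chi(|x|/\eta)x$, where $\chi$ is smooth, $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. The terms containing $\chi'$ are bounded by a constant times the integral of the energy density over $B_{2\eta}\times I$. They vanish as $\eta\to0$.

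Let $Zu=\rho u_\rho+\frac{d-1}2u$. Since $\kappa(2-\alpha)=2$ and $\frac d{dt}(u_t,u)=\int(u_t^2-W|\nabla u|^2)$, the limit identity is
$$
\mathcal O=2\tau E+\sum_\pm\big(2E\pm2(u_t,Zu)\big)\Big|_{t=\pm t_0}.
$$
From $(u,\rho u_\rho)=-\frac d2\|u\|^2$ we get $\|Zu\|^2=\|\rho u_\rho\|^2-\frac{d^2-1}4\|u\|^2$. As $\rho\le1$,
$$
2E\pm2(u_t,Zu)\ge\|u_t\pm Zu\|^2+\kappa^2\|\nabla_\omega u\|^2+\frac{d^2-1}4\|u\|^2.
$$
Finally, $Z$ acts on $v_j$ as $\rho\partial_\rho$, and $\kappa^2\ell(\ell+N-2)+\frac{d^2-1}4\ge\nu^2+\frac34$. $\square$

**Remark 2.1.** Dropping the nonpositive contribution of $\partial\Omega\setminus\Gamma_0$ to $\mathcal O$ gives $K(T)\le C/\tau$ in every domain. The improvements below come from the terms $Q_j$.

## 3. Observability

Throughout this section, $\Omega$ is strictly star-shaped. Thus $\mathcal O$ is comparable to $\|\partial_{\mathbf n}u\|_{L^2(\Sigma)}^2$.

### 3.1. Comparison with the equation in the whole space

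For $\lambda\in\mathbb R$, define
$$
F_j(\lambda,t)=\int_\Omega(u_t+i\lambda u)e_{j,|\lambda|}dx,\qquad F_j(\lambda)=F_j(\lambda,-t_0),\qquad E_j=\frac14\int_{\mathbb R}|F_j|^2d\lambda.
$$
Then $F_j(\lambda)=\mathcal H_\nu f_1(|\lambda|)+i\lambda\mathcal H_\nu f_0(|\lambda|)$, and $\sum E_j=E$ by (2.4).

Green's formula gives
$$
\partial_tF_j=i\lambda F_j+\int_{\partial\Omega}W\partial_{\mathbf n}u\,e_{j,|\lambda|}dS.
$$
There is no contribution from the origin, because $e_{j,|\lambda|}$ has locally finite energy and $C_0^\infty(\Omega\setminus\{0\})$ is dense. By parity, $F_j(\lambda,t_0)=-(-1)^pF_j(-\lambda)$. Hence, for $\lambda>0$,
$$
\begin{aligned}
D_j(\lambda)&:=\iint_\Sigma W\partial_{\mathbf n}u\,e^{-i\lambda t}e_{j,\lambda}\,dSdt\\
&=-e^{i\lambda t_0}F_j(\lambda)-(-1)^pe^{-i\lambda t_0}F_j(-\lambda).
\end{aligned}\tag{3.1}
$$

**Lemma 3.1.** *For $M\ge1$,*
$$
\int_{|\lambda|\le M(1+\nu)}|F_j|^2d\lambda\le CM^2Q_j.\tag{3.2}
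$$
*Moreover,*
$$
|F_j(\lambda)|^2\le CQ_j\frac{|\lambda|^{2\mu}}{4^\nu\Gamma(\nu+1)^2}\qquad(|\lambda|\le1+\nu).\tag{3.3}
$$

**Proof.** Integration by parts and (2.2) give
$$
\mathcal H_\nu(\rho f_0')=-(\mu+1)\mathcal H_\nu f_0+\lambda\mathcal H_{\nu+1}(\rho f_0).
$$
Let $f_2=f_1-\rho f_0'-(\mu+1)f_0$. With all transforms evaluated at $|\lambda|$,
$$
F_j(\lambda)=\mathcal H_\nu f_2+|\lambda|\mathcal H_{\nu+1}(\rho f_0)+i\lambda\mathcal H_\nu f_0,
$$
and $\|f_2\|^2+\Lambda\|f_0\|^2\le CQ_j$. Unitarity gives (3.2). The bound in (2.2) and the Cauchy–Schwarz inequality on $(0,1)$ give (3.3). $\square$

**Lemma 3.2.** *Let $S_j=Q_j+\|D_j\|_{L^2(0,\infty)}^2$. Then $\sum_jS_j\le C\mathcal O$.*

**Proof.** *Step 1: A trace estimate.* Fix $M\ge1$ and $\Xi<\infty$. Take smooth $\zeta_j$ with compact support in $\{M(1+\nu)<\lambda<\Xi\}$; only finitely many can be nonzero. Put
$$
U=\sum_j\int\zeta_j(\lambda)\lambda^{-1}e^{-i\lambda t}e_{j,\lambda}d\lambda,\qquad\|\zeta\|^2=\sum_j\|\zeta_j\|^2.
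$$
Then $U_{tt}+AU=0$, and $\int_{\mathbb R^N}(|U_t|^2+W|\nabla U|^2)=2\|\zeta\|^2$ by (2.4). Let $C_\Xi<\infty$ be the best constant in
$$
\|U_t\|_{L^2(\Sigma)}^2\le C_\Xi\|\zeta\|^2.
$$

Apply (2.5) to the real and imaginary parts of $U$, with a fixed field $H$ equal to $x$ near $\partial\Omega$. The right side is at most $C\|\zeta\|^2$. Split $\nabla U=U_r\omega+\nabla^\perp U$ into its radial and angular parts. The boundary integrand is
$$
(x\cdot\mathbf n)\big(|U_t|^2+W|U_r|^2-W|\nabla^\perp U|^2\big)+2W|x|\operatorname{Re}\big(\overline{U_r}\,\mathbf n\cdot\nabla^\perp U\big).
$$
Since $\min_{\partial\Omega}x\cdot\mathbf n>0$, Young's inequality yields
$$
\|U_t\|_{L^2(\Sigma)}^2\le C\|\zeta\|^2+C\sum_{i<k}\|(x_i\partial_k-x_k\partial_i)U\|_{L^2(\Sigma)}^2.
$$

Each rotation field preserves the harmonics of degree $\ell$ and has norm at most $\nu$ on them. Therefore $(x_i\partial_k-x_k\partial_i)U$ is the time derivative of a function of the same form as $U$, with coefficients of norm at most $\|\zeta\|/M$. It follows that
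$$
C_\Xi\le C+CM^{-2}C_\Xi,
$$
with $C$ independent of $M$ and $\Xi$. Fixing $M$ large, we obtain a bound on $C_\Xi$ independent of $\Xi$.

*Step 2: Duality.* By the definition of $D_j$,
$$
\Big|\sum_j\int\zeta_jD_j\,d\lambda\Big|=\Big|\iint_\Sigma W\partial_{\mathbf n}u\,U_t\Big|\le C\mathcal O^{1/2}\|\zeta\|.
$$
Letting $\Xi\to\infty$ gives $\sum_j\int_{M(1+\nu)}^\infty|D_j|^2\le C\mathcal O$. The remaining frequencies are bounded by (3.1), (3.2) and Lemma 2.2. $\square$

### 3.2. Estimates uniform in the spherical harmonic

Fix $j$, and write
$$
\nu=n+\delta,\qquad n\in\mathbb Z,\quad n\equiv p\pmod 2,\quad|\delta|\le1.
$$
We have $F_j(\lambda)=|\lambda|^\mu G(\lambda)$, where
$$
G(\lambda)=\int_0^1(f_1+i\lambda f_0)\rho^\mu(\lambda\rho)^{-\nu}J_\nu(\lambda\rho)d\rho
$$
is entire. Define
$$
P(s)=e^{-t_0s}s^\mu G(is),\qquad a(y)=e^{y/2}P(e^y),\qquad b(y)=e^{y/2}D_j(e^y).
$$
The function $a$ is real on $\mathbb R$, and $\|b\|^2\le S_j$.

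**Lemma 3.3.** *We have*
$$
\widehat b(\xi)=2i^n\sin\big(\tfrac\pi2(\delta-i\xi)\big)\,\widehat a(\xi)\tag{3.4}
$$
*and*
$$
\big|2E_j-\|a\|^2\big|+\int_{\mathbb R}\big[(a')^2+(\delta^2+\Lambda e^{-y}+\tau e^y)a^2\big]dy\le CS_j.\tag{3.5}
$$

**Proof.** *Step 1: The Hardy space.* If $f_0,f_1\in C_0^\infty(0,1)$, repeated integration by parts with Bessel's equation gives $|G(is)|\le C_m(1+|s|)^{-m}e^{\operatorname{Re}s}$ for every $m$ and $\operatorname{Re}s\ge0$. Thus
$$
e^{\tau s/2}P(s)=e^{-s}s^\mu G(is)
$$
belongs to $\mathbb H^2$, with squared norm $4E_j$. By density and (2.4), this remains true for our data. In particular, $P\in\mathbb H^2$ with the same norm.

*Step 2: The Mellin identity.* For $\lambda=e^y$,
$$
a_\mp(y)=\lambda^{1/2}e^{\mp i\pi(\nu+1)/2}e^{\pm i\lambda t_0}F_j(\pm\lambda).
$$
So (3.1) reads $b=-i^{n+1}(e^{i\pi\delta/2}a_--e^{-i\pi\delta/2}a_+)$, and Lemma 2.1 gives (3.4). Consequently,
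$$
\|b\|^2=4\int\big(\sin^2\tfrac{\pi\delta}2+\sinh^2\tfrac{\pi\xi}2\big)|\widehat a|^2d\xi\ge4\delta^2\|a\|^2+\pi^2\|a'\|^2.\tag{3.6}
$$
By Lemma 2.1 again,
$$
0\le4E_j-2\|a\|^2\le\|b\|^2.\tag{3.7}
$$

*Step 3: The two barriers.* Let $\sigma=(1+\nu)/4$ and
$$
\Phi(s)=\exp\big(\mu\operatorname{arsinh}(\sigma/s)\big).
$$
This function is holomorphic for $\operatorname{Re}s>0$, where $|\Phi|\le(1+2\sigma/|s|)^\mu$. Since $P=O(|s|^\mu)$ at $0$, we have $\Phi e^{\tau s/2}P\in\mathbb H^2$.

On the boundary, $|\Phi(i\lambda)|=1$ for $|\lambda|\ge\sigma$, and $|\Phi(i\lambda)|\le(2\sigma/|\lambda|)^\mu$ for $|\lambda|\le\sigma$. Hence (3.3) gives
$$
\|\Phi e^{\tau s/2}P\|_{\mathbb H^2}^2\le4E_j+CQ_j\frac{\sigma^{2\nu+2}}{\Gamma(\nu+1)^2}\le4E_j+CQ_j.
$$
Here we used $\sigma^{\nu+1}/\Gamma(\nu+1)\le(\nu+1)(e/4)^{\nu+1}\le C$.

For real $s>0$, Bernoulli's inequality gives
$$
e^{\tau s}\Phi(s)^2\ge(1+\tau s)(1+\sigma/s)^{2\mu}\ge1+\tau s+\frac\Lambda{4s}.
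$$
Applying Lemma 2.1 to $\Phi e^{\tau s/2}P$, we obtain
$$
2\int\big(1+\tau e^y+\tfrac14\Lambda e^{-y}\big)a^2dy\le4E_j+CQ_j.
$$
Together with (3.6) and (3.7), this proves (3.5). $\square$

**Proof of Theorem 1.1 (i).** Suppose $\tau>0$, and put $y_0=\log\Lambda$ and $y_1=y_0+L$. Outside $(y_0,y_1)$ we have $\Lambda e^{-y}+\tau e^y\ge1$. By (3.5) and the trace inequality on a half-line,
$$
\int_{\mathbb R\setminus(y_0,y_1)}a^2dy+a(y_0)^2+a(y_1)^2\le CS_j.\tag{3.8}
$$
Since $\|a'\|^2\le CS_j$, it follows that
$$
a(y)^2\le C(1+y-y_0)S_j\qquad(y\ge y_0).\tag{3.9}
$$
As $L\ge\log2$, we get $\|a\|^2\le CL^2S_j$. Also $|\delta|\ge\operatorname{dist}(\nu,\mathbb Z)$, so (3.5) yields
$$
\Theta_\ell(\tau)E_j\le CS_j.\tag{3.10}
$$
For $\tau=0$, (3.10) follows directly from (3.5). Summing over $j$ and using Lemma 3.2 gives $\Theta(\tau)E\le C\mathcal O$. The last assertion follows from $L_\ell\le\log(2+1/\tau)$. $\square$

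### 3.3. The sharp constant in the ball

In the ball, the components $v_j$ evolve separately, and $E$ and $\mathcal O$ are additive over them. For a solution with a single component $v=v_j$, set $h(t)=v_\rho(1,t)$. Then
$$
\mathcal O=\|h\|_{L^2(I)}^2,\qquad D_j(\lambda)=\mathcal J_\nu(\lambda)\int_Ih(t)e^{-i\lambda t}dt,\qquad S_j\le C\|h\|^2.
$$
Let $K_\ell(\tau)$ be the supremum of $E/\mathcal O$ over such solutions.

**Proposition 3.1.** *As $\Theta_\ell(\tau)\to0$, uniformly in $\ell$ and $\tau\in(0,1]$,*
$$
2\pi^2\Theta_\ell(\tau)K_\ell(\tau)\le1+o(1).
$$

**Proof.** Normalize $\|h\|=1$ and put $\theta=\Theta_\ell(\tau)^{1/2}$. If $|\delta|\ge\frac12$, then $E\le C$ by (3.5), and there is nothing to prove. Otherwise $\theta^2=\delta^2+\pi^2/L^2$. Let $y_2=y_0+\log(1/\theta)$. Since $\theta\ge\pi/L$, we have $y_0<y_2<y_1$ for small $\theta$.

*Step 1: Inversion of (3.4).* Let $m(y)=\frac1{2\pi}e^{\delta y}\cosh^{-2}y$. The formula
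$$
\int_{\mathbb R}\frac{e^{zy}}{\cosh^2y}dy=\frac{\pi z}{\sin(\pi z/2)}\qquad(|\operatorname{Re}z|<2)
$$
and (3.4) show that
$$
\delta a-a'=i^{-n}\,m*b,\qquad\|m\|_{L^1}=\frac\delta{2\sin(\pi\delta/2)}=\frac1\pi+o(1).\tag{3.11}
$$
Moreover, $|m|+|m'|\le Ce^{-|y|}$.

*Step 2: Removal of the oscillating part.* Let $\eta(\lambda)=\int_0^{t_0}he^{-i\lambda t}dt$. Since $h$ is real and is even or odd, $\|\eta\|_{L^2(0,\infty)}^2=\pi/2$ and $D_j=\mathcal J_\nu\cdot(\eta+(-1)^p\overline\eta)$. Write $D_j=D^++D^-+D^0$, where
$$
D^\pm=(2\pi)^{-1/2}\big(e^{\pm i\beta}\eta+(-1)^pe^{\mp i\beta}\overline\eta\big).
$$
Then $\|D^\pm\|\le1$, and so $\|D^0\|\le C$. By (2.3), $|D^0|\le C\Lambda|\eta|/\lambda$ for $\lambda\ge\Lambda$. The Cauchy–Schwarz inequality on $(0,\Lambda)$ and on $(\Lambda,\infty)$ gives $\|D^0\|_{L^1}\le C\Lambda^{1/2}$.

The function $D^-$ has a primitive bounded by $C$, because
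$$
e^{-i\beta}\eta=e^{i\pi\mu/2}\int_0^{t_0}h(t)e^{-i\lambda(1+t)}dt.
$$
Thus $\Pi(\lambda)=\int_0^\lambda(D^-+D^0)$ satisfies $|\Pi|\le C\Lambda^{1/2}$, and
$$
b(y)=e^{y/2}D^+(e^y)+e^{-y/2}\frac d{dy}\Pi(e^y).
$$
The first term has norm at most $1$. After an integration by parts, the convolution of $m$ with the second term is bounded pointwise by $C\Lambda^{1/2}e^{-y/2}$. Its norm in $L^2(y_2,\infty)$ is therefore $O(\theta^{1/2})$. By (3.11),
$$
\int_{y_2}^\infty\big(\delta^2a^2+(a')^2\big)dy+\delta a(y_2)^2=\int_{y_2}^\infty(\delta a-a')^2dy\le\frac1{\pi^2}+o(1).\tag{3.12}
$$

*Step 3: Wirtinger's inequality.* By (3.8) and (3.9),
$$
a(y_1)^2+a(y_2)^2\le C\log\frac1\theta,\qquad\int_{\mathbb R\setminus(y_2,y_1)}a^2dy\le C\log^2\frac1\theta.
$$
In particular, $\delta a(y_2)^2=o(1)$. Subtract from $a$ its affine interpolant on $(y_2,y_1)$; this does not increase the norm of the derivative. Wirtinger's inequality gives
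$$
\frac\pi L\|a\|_{L^2(y_2,y_1)}\le\|a'\|_{L^2(y_2,y_1)}+C\Big(\frac{\log(1/\theta)}L\Big)^{1/2},
$$
and the last term is $o(1)$. Combining these estimates with (3.12), we obtain $\theta^2\|a\|^2\le\pi^{-2}+o(1)$. Since $2E\le\|a\|^2+C$, the proposition follows. $\square$

## 4. Lower bounds

In this section, we construct solutions in the ball that attain the preceding bounds, and we finish the proofs of the main results.

### 4.1. Almost unobservable solutions

**Proposition 4.1.** *Let $0<\gamma<\frac12$, and let $\psi\in C_0^\infty(\gamma,1-\gamma)$ be real with $\|\psi\|=1$. There are constants $L_\psi,C_\psi$ with the following property. If $\tau\in(0,1]$ and $L=L_\ell\ge L_\psi$, then there is a solution in the ball with a single component of degree $\ell$, all of whose frequencies are at most $6e^{-\gamma L}/\tau$, such that*
$$
\Big|E-\frac\pi4\Big|\le C_\psi e^{-\gamma L},\qquad\frac{\mathcal O}E\le2\pi^2\Big(\operatorname{dist}(\nu_\ell,\mathbb Z)^2+\frac{\|\psi'\|^2}{L^2}\Big)+C_\psi e^{-\gamma L/2}.
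$$

**Proof.** In this proof, constants depend only on $\psi$ and $\gamma$. Write $\nu=n+\delta$, with $n$ a nearest integer.

*Step 1: Construction.* Set
$$
c(\lambda)=(L\lambda)^{-1/2}\psi\Big(\frac{\log(\lambda/\Lambda)}L\Big),\qquad\lambda_k=\pi\Big(k+\frac\nu2-\frac14\Big),\quad k\in\mathbb Z,
$$
with $c=0$ for $\lambda\le0$. Then $\|c\|=1$, and $|c^{(i)}(\lambda)|\le C\lambda^{-1/2-i}$ for $i\le2$. If $L\ge\log3$, then $\Lambda\tau\le1$ and
$$
\operatorname{supp}c\subset[\Lambda e^{\gamma L},\,3e^{-\gamma L}/\tau].
$$

The $\lambda_k$ are the zeros of $\cos\beta$. For large $L$ and $\lambda_k\in\operatorname{supp}c$, (2.3) gives a zero $z_k$ of $J_\nu$ with $|z_k-\lambda_k|\le Ce^{-\gamma L}$ and $|\mathcal J_\nu'(z_k)|\ge\frac12$. Define
$$
v(\rho,t)=\pi\sum_kc(\lambda_k)\frac{\mathcal J_\nu(z_k\rho)}{z_k\mathcal J_\nu'(z_k)}\cos\Big(z_kt-\pi k-\frac{\pi n}2\Big).\tag{4.1}
$$
This is a finite sum of eigenmodes with the required frequency bound, and it is even or odd in $t$. Since $\int_0^1\mathcal J_\nu(z_k\rho)^2d\rho=\frac12\mathcal J_\nu'(z_k)^2$,
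$$
E=\frac{\pi^2}4\sum_kc(\lambda_k)^2=\frac\pi4+O\big(\|(c^2)'\|_{L^1}\big)=\frac\pi4+O(e^{-\gamma L}).
$$

*Step 2: The boundary trace.* We have $h(t)=\pi\sum c(\lambda_k)\cos(z_kt-\pi k-\pi n/2)$. Replacing $z_k$ by $\lambda_k$ changes $h$ by $O(e^{-\gamma L})$ in $L^2(-2,2)$. To see this, expand $e^{i(z_k-\lambda_k)t}$ in its power series and use the orthogonality of the $e^{i\lambda_kt}$.

At $t=1-x$, the new sum is $\pi\sum c(\lambda_k)\cos(\lambda_kx+\frac\pi4-\frac{\pi\delta}2)$. By Poisson summation, for $|x|\le1$ it differs from
$$
\widetilde h(x)=\int_0^\infty c(\lambda)\cos\Big(\lambda x+\frac\pi4-\frac{\pi\delta}2\Big)d\lambda
$$
by at most
$$
\sum_{m\ne0}\Big|\int c(\lambda)e^{i\lambda(x+2m)}d\lambda\Big|\le C\|c''\|_{L^1}\le Ce^{-\gamma L}.
$$
Also, $\int_{-\tau/2}^0\widetilde h^2dx\le\tau\|c\|_{L^1}^2\le Ce^{-\gamma L}$. Therefore
$$
\|h\|_{L^2(I)}\le\sqrt2\,\|\widetilde h\|_{L^2(0,\infty)}+Ce^{-\gamma L/2}.\tag{4.2}
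$$

*Step 3: Cancellation.* Apply Lemma 2.1 to $P(s)=\int c(\lambda)e^{-s\lambda}d\lambda$. Then
$$
e^{y/2}\widetilde h(e^y)=\tfrac i2\big(e^{-i\pi\delta/2}a_--e^{i\pi\delta/2}a_+\big),
$$
and the Fourier transform of this function is $\sin(\frac\pi2(\delta+i\xi))\widehat a$.

Let $\Psi(y)=e^{y/2}c(e^y)$, so that $\|\Psi\|=1$ and $\|\Psi'\|=\|\psi'\|/L$. Fubini's theorem gives $\widehat a(\xi)=\Gamma(\frac12-i\xi)\widehat\Psi(-\xi)$. Since $|\Gamma(\frac12-i\xi)|^2=\pi/\cosh\pi\xi$,
$$
\|\widetilde h\|_{L^2(0,\infty)}^2=\pi\int\frac{\sin^2\frac{\pi\delta}2+\sinh^2\frac{\pi\xi}2}{\cosh\pi\xi}|\widehat\Psi|^2d\xi\le\frac{\pi^3}4\Big(\delta^2+\frac{\|\psi'\|^2}{L^2}\Big).
$$
Inserting this in (4.2) and dividing by $E$ completes the proof. $\square$

**Remark 4.1.** For $x>0$ we have $|\widetilde h(x)|\le\|c'\|_{L^1}/x$. Take $\ell=0$ and let $\tau\to0$. Then $h\to0$ in $L^2(-t_1,t_1)$ for every $t_1<1$, while $E\to\pi/4$. Hence $K(T)=\infty$ in the ball for $T<T_*$.

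**Proof of Theorem 1.1 (ii).** Let $\tau>0$. By (2.1), $K(T)=R^{3\alpha/2}\sup_\ell K_\ell(\tau)$. We claim that
$$
C^{-1}\le\Theta_\ell(\tau)K_\ell(\tau)\le C.\tag{4.3}
$$
The upper bound is (3.10). For large $L_\ell$, the lower bound follows from Proposition 4.1 with one fixed $\psi$. For bounded $L_\ell$, the quantity $\Theta_\ell$ is bounded below, and a single eigenmode gives $K_\ell\ge1/12$.

This proves $K(T)\ge C^{-1}/\Theta(\tau)$ for $\tau>0$. The case $\tau=0$ follows because $K$ is nonincreasing and $\Theta(\tau)\downarrow\Theta(0)$.

The infimum of $\|\psi'\|$ over all admissible $\psi$ and $\gamma$ is $\pi$. Propositions 3.1 and 4.1 therefore show that $\Theta_\ell K_\ell\to1/(2\pi^2)$ uniformly as $\Theta_\ell\to0$. By (4.3), the modes with $\Theta_\ell$ bounded below have bounded $K_\ell$. They do not affect the supremum when $\Theta(\tau)\to0$, and the stated limit follows. $\square$

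### 4.2. Dependence on the exponent

Put $X=\log(1/\tau)$.

**Lemma 4.1.** *We have $\Theta(0)>0$ if and only if (A) holds. If (A) fails, then along some sequence $\tau\to0$ there are degrees $\ell=\ell(\tau)$ such that*
$$
\ell\to\infty,\qquad L_\ell/X\to1,\qquad X\operatorname{dist}(\nu_\ell,\mathbb Z)\to0.\tag{4.4}
$$
*If moreover $N$ is even or $\alpha$ is not a Liouville number, such degrees exist for all small $\tau$.*

**Proof.** Let $m=\ell+N/2-1$. Then
$$
\nu_\ell^2=\kappa^2m^2+(\kappa-1)(\kappa(N-1)-1),\qquad\nu_\ell=\kappa m+O(1/m).\tag{4.5}
$$
If $\kappa=r/s$ in lowest terms, then $\alpha=2(r-s)/r$. So (A) means that $\kappa$ is rational and that $N$ and $r$ are both odd.

Assume (A). The integer
$$
(2s\nu_\ell)^2=(rN-2s)^2+4r^2\ell(\ell+N-2)
$$
is odd, so no $\nu_\ell$ is an integer. Also, $\kappa m=r(2\ell+N-2)/(2s)$ is at distance at least $1/(2s)$ from $\mathbb Z$. By (4.5), $\Theta(0)>0$.

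Now suppose that (A) fails. For large integers $q$, we look for $\ell$ with
$$
q/C\le\ell\le q^C,\qquad\operatorname{dist}(\nu_\ell,\mathbb Z)\le C/q.\tag{4.6}
$$
By (4.5), it is enough to check the last inequality for $\kappa m$.

*Case 1: $N$ is even.* Then $m$ runs through all large integers. Dirichlet's approximation theorem gives an integer $1\le k\le q$ with $\operatorname{dist}(\kappa qk,\mathbb Z)\le1/q$. Take $m=qk$.

*Case 2: $N$ is odd and $\kappa=r/s$ with $r$ even.* Then $s$ is odd. Take $2m=s(2q+1)$, so that $\kappa m\in\mathbb Z$.

*Case 3: $N$ is odd and $\kappa$ is irrational.* Let $q$ be the denominator of a convergent of $\kappa$. Every point of $\mathbb R/\mathbb Z$ lies within $3/q$ of some $\kappa\ell$ with $q\le\ell<2q$. So (4.6) holds for these $q$. If $\alpha$ is not a Liouville number, neither is $\kappa$, and consecutive denominators satisfy $q_{i+1}\le q_i^C$ for large $i$. Passing to the next denominator then gives (4.6) for all large $q$.

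In each case $\Theta(0)=0$. Taking $q=\lceil X^2\rceil$ in (4.6) gives (4.4). $\square$

**Proof of Theorem 1.2.** Part (i) follows from Theorem 1.1 and Lemma 4.1.

For (ii), we always have $\Theta(\tau)\ge\pi^2/\log^2(2+1/\tau)$. Along the values of $\tau$ in (4.4), we also have $\Theta(\tau)\le(\pi^2+o(1))/X^2$. Since $X=-\log(T-T_*)+O(1)$, Theorem 1.1 (ii) gives the result.

For (iii), fix $\tau>0$. Since $\nu_\ell\ge\ell$, we have $\Theta_\ell(\tau)>1$ for $\ell\ge\tau^{-1/2}$, whatever the value of $\alpha$. Hence $\min\{1,\Theta(\tau)\}$ is continuous in $\alpha$, and the sets
$$
\mathcal U_k=\big\{\alpha\in(0,2):g(\tau)\min\{1,\Theta(\tau)\}>k\text{ for some }\tau\in(0,1/k)\big\}
$$
are open. They contain every $\alpha$ satisfying (A), so they are dense. By Baire's theorem, the irrational points of $\bigcap_k\mathcal U_k$ form a dense $G_\delta$ set. For each such $\alpha$, part (i) gives $K(T_*)=\infty$, and Theorem 1.1 (i) gives $\liminf K/g=0$. $\square$

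### 4.3. Loss of regularity at the critical time

**Proof of Theorem 1.3.** We use Notation 2.1 with $\tau=0$. The left side of (1.3) is conserved in time and additive over the even and odd parts. Rescaling changes it only by bounded factors.

*Step 1: The estimate in the whole space.* By (3.5),
$$
\int_{-\infty}^0a^2dy+a(0)^2+\|a'\|^2\le CS_j.
$$
Hardy's inequality gives $\int a^2(1+\max\{y,0\})^{-2}dy\le CS_j$. By Lemma 2.1 and (3.6), $\|a_\pm-a\|\le\|b\|$, so the same bound holds for $|a_\pm|$. Hence
$$
\sum_j\int_{\mathbb R}\frac{|F_j(\lambda)|^2}{\log^2(2+\lambda^2)}d\lambda\le C\mathcal O.
$$
Let $A_0$ be the self-adjoint operator on $L^2(\mathbb R^N)$ that multiplies each $\mathcal H_\nu v_j$ by $\lambda^2$, and let $\mathcal L_0=\log(2+A_0)$. Lemma 2.2 gives $\|u(-t_0)\|^2\le C\mathcal O$. Thus, at $t=-t_0$,
$$
\|\mathcal L_0^{-1}u_t\|^2+\|\mathcal L_0^{-1}(1+A_0)^{1/2}u\|^2\le C\mathcal O.\tag{4.7}
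$$

*Step 2: Passage from $A_0$ to $A$.* For $f\in L^2(\Omega)$ and $s\ge2$, we claim that
$$
\Big(\frac1{s+A}f,f\Big)\le\Big(\frac1{s+A_0}f,f\Big),\qquad\Big(\frac{1+A}{s+1+A}f,f\Big)\le C\Big(\frac{1+A_0}{s+1+A_0}f,f\Big).\tag{4.8}
$$
The first left side is the supremum of $2(f,g)-s\|g\|^2-\int W|\nabla g|^2$ over $g\in H_0^1(\Omega;w)$. So the first inequality follows from (2.4).

After multiplication by $s$, the two quadratic forms in the second inequality are the infima of
$$
\|g\|^2+\int W|\nabla g|^2+s\|f-g\|^2
$$
over $H_0^1(\Omega;w)$ and over $\mathcal D$, respectively. Given $g$ on $\mathbb R^N$, subtract from $g|_\Omega$ the reflection of $g|_{\mathbb R^N\setminus\Omega}$ across $\partial\Omega$, cut off to a collar of the boundary. This linear map is bounded in $L^2$, is bounded from the weighted $H^1$ space into $H_0^1(\Omega;w)$, and fixes $f$. The second inequality follows.

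For $z\ge0$, the function $\log^{-2}(2+z)$ is comparable to $\int_2^\infty(s+z)^{-1}\log^{-3}s\,ds$. Integrating (4.8) against $\log^{-3}s\,ds$, we may replace $A_0$ by $A$ in (4.7). This proves (1.3) with $r=1$.

*Step 3: Sharpness.* Suppose that $\Omega$ is the ball and (A) fails. Take the solutions of Proposition 4.1, with the degrees in (4.4). Their observation on $(-1,1)$ is $O(X^{-2})$. Their frequencies are at most $6/\tau$, so the left side of (1.3) is at least a positive constant times $X^{-2r}$. Letting $X\to\infty$ excludes $r<1$. $\square$

### 4.4. Approximation

**Proof of Theorem 1.4.** Put $\tau=(\varepsilon/R)^{1/\kappa}$. After rescaling, the approximate equation agrees with the degenerate one for $\rho\ge\tau$. Fix $\psi$, choose $\ell(\tau)$ as in (4.4), and let $v$ be given by (4.1).

By (2.2), $|\mathcal J_\nu(z)|+|z\mathcal J_\nu'(z)|\le Cz^\mu$ for $0<z\le1$. Also $\sum|c(\lambda_k)|\le C_\psi\tau^{-1/2}$. Since $\mu\to\infty$ and $L/X\to1$, for small $\tau$ and $\rho\le2\tau$ we have
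$$
|v|+|v_t|+\rho|v_\rho|\le C_\psi\tau^{-1/2}\big(6e^{-\gamma L}\rho/\tau\big)^\mu\le\tau^3\rho.
$$

Let $\chi$ be the cut-off from Lemma 2.2. Then $\chi(\rho/\tau)v$ solves the approximate equation with a source that is $O(\tau)$ in $L^2$. Its boundary trace is $h$, and its energy at $t=0$ is $E+O(\tau)$.

By [13, Theorem 3.1], the $L^2$ norm of the normal derivative of a solution with zero data is bounded by the $L^2$ norm of its source, with a constant independent of $\varepsilon$. Thus the exact solution with the same data as $\chi(\rho/\tau)v$ has trace $h+O(\tau)$ in $L^2(-1,1)$. Proposition 4.1 and (4.4) now give
$$
K_\varepsilon(T_*)\ge(1-o(1))\frac{R^{3\alpha/2}X^2}{2\pi^2\|\psi'\|^2},\qquad X=\Big(1-\frac\alpha2\Big)\log\frac R\varepsilon.
$$
Letting $\varepsilon\to0$, and then $\|\psi'\|\to\pi$, completes the proof. $\square$

## 5. Concluding Remarks

For balls centered at the degenerate point, we have determined how far the controllability theorem of [13] can be improved. The time can be lowered to $T_*$ itself exactly under condition (A). Otherwise one logarithm of regularity is lost at $T_*$, and the blow-up of the constant is given by Theorem 1.1, including the leading coefficient. By Theorem 1.1 (i) and Lemma 4.1, (A) is also sufficient for controllability at $T_*$ in every strictly star-shaped domain.

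Two questions are not settled here. First, Lemma 3.2 uses strict star-shapedness, and for general domains we only have the bound $O((T-T_*)^{-1})$ of Remark 2.1. Second, Theorem 1.4 is only a lower bound. We have not proved a matching upper bound for the approximate equations.
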